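# Small Prototypes Can Leak Every Label: Tight Worst-Case Leakage in Bi-Level Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning, Proto-EVFL sends class prototypes instead of gradients, aiming to converge while protecting the labels. We determine how far these goals can be combined in the worst case, under the assumptions of its convergence theorem. We consider $N$ binary labels and any $T$-round protocol in which the passive party answers a prototype with local information about its own objective.

We construct instances with prototypes of dimension $O(\log^2N\log(NT))$ on which convergence forces disclosure. Suppose the label vector comes from a code of constant relative distance. With high probability, reaching squared gradient norm $c/N$ lets an honest passive party place **the entire label vector** in a list of $O(T\log N/N)$ candidates. For unrestricted label vectors, the same holds at accuracy $c/N^2$. Conversely, with exact replies, accuracy $\epsilon$ can be reached while leaking $O(1/\epsilon)$ bits. The optimal worst-case leakage is therefore of order $\min\{N,1/\epsilon\}$, provided that the prototype dimension $p$ is at least $C\log^3T$ and $Cp/\epsilon\le T\le 2^{c\min\{N,1/\epsilon\}}$.

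## I. Introduction

Vertical federated learning (VFL) trains one model on features held by several parties. The active party also holds the labels, and the gradients it returns are known to expose them [2], [3]. Guo et al. [1] proposed Proto-EVFL, in which the active party sends class prototypes instead. Each passive party fits its extractor to these prototypes, so training becomes a bi-level problem. They state a rate of $1/\sqrt T$ for the squared gradient norm. They also report a label inference accuracy of 8.89%, against 93.69% for standard VFL.

The prototypes do not grow with the number $N$ of labels, and the classifier never leaves the active party. One may therefore hope that some protocol of this kind, perhaps with smaller or noisier prototypes, provably converges and keeps the labels private.

**Limitations of Existing Results.** An experiment rules out only the attack that was tried. Standard lower bounds for label privacy [6], [7] read the labels from a released model whose dimension is comparable to $N$. They do not settle the present question, because a prototype in $\mathbb R^p$ holds only $O(p\log N)$ bits at polynomial range and precision. Query lower bounds [11]–[13] show that many prototypes must be sent, but not that these must depend on the labels. For instance, the active party might train on invented labels and make a short correction at the end.

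**Proposed Methods.** We build instances on which all such strategies fail. A *signed chain of claims* makes the passive party's objective act as a verifier that does not know the labels. A *multi-scale landscape* embeds the chain in a smooth function of small dimension. A *label coupling* ensures that a stationary point is found only by completing the chain with the true labels. Each step of the chain shows one label to the passive party.

**Main Contributions:**

- We prove a reconstruction theorem for every $T$-round protocol with local replies, in prototype dimension $O(\log^2N\log(NT))$. If the possible label vectors have pairwise Hamming distance at least $D$, then on our instances accuracy $cD/N^2$ exposes the true vector up to a short list. The losses and the passive objective are chosen independently of which vector is true (Theorem 1).
- We give a protocol with exact replies that reaches accuracy $\epsilon$ in $O(p/\epsilon)$ rounds and leaks $O(1/\epsilon)$ bits (Theorem 2).
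- For $p$ and $T$ in the range given in the abstract, these bounds match up to constants (Theorem 3). In that range, shrinking the prototypes does not reduce worst-case leakage by more than a constant factor.

## II. Related Work

### A. Label Leakage in VFL

Attacks on particular VFL systems exploit gradients or trained embeddings [2]–[4]. Some also assume a few auxiliary labels [2]. We instead give one attack that works, on constructed instances, against every accurate protocol with local replies.

### B. Private Optimization

Reconstruction from accurate answers goes back to Dinur and Nissim [5]. The closest bounds for labels are those of Ghazi et al. [6], [7] for convex losses. We borrow their device of giving each label its own model coordinate, but in our setting those coordinates are never released. Our upper bound adapts the mistake-bound idea of Hardt and Rothblum [8] and its vector version in [7]. Our main contribution is the lower bound.

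Xu, Xu and Yang [9] study an observer of optimization queries. They protect the minimizer of a one-dimensional or separable convex function, and their observer does not see the replies. Menart and Nikolov [10] bound the number of calls to a privatized gradient oracle. In our setting the optimizer has unrestricted access to the private data, and the oracle itself is the observer.

### C. Lower Bounds for Stationary Points

Reaching squared gradient norm $\epsilon$ requires $\Omega(1/\epsilon)$ queries [11]. This is now known in logarithmic dimension [12] and, by a recursive construction, in dimension seven [13]. These results count the queries. We show that the queries must spell out a private input on which the oracle does not depend.

### D. Verifiable Computation

Verifiable chains underlie hardness results for equilibria and local search [14], [15]. Choudhuri et al. [16] obtain such chains from the Fiat–Shamir transform [17], and our chain follows their approach. We also use the reduction of two polynomial claims to one along a line [18], extraction from random-oracle queries [19], and recursive checkpoints [20]. What we add is a division of the verifier between two smooth objectives, with only a constant-factor loss in accuracy.

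## III. Problem Definition

The active party holds labels $y\in\{\pm1\}^N$ and losses $f_1,\dots,f_N$. Its variable is $\Theta=(w,\mu)$, where $w$ is its private model and $\mu\in\mathbb R^p$ collects the prototypes. The passive party holds an objective $g(\mu,E)$, where $E$ is its extractor. Following [1], the problem is

$$
\min_\Theta\ F_y(\Theta)=\frac1N\sum_{i=1}^N f_i(\Theta,E^*(\mu);y_i),\qquad E^*(\mu)=\arg\min_E g(\mu,E). \tag{1}
$$

Several passive parties can be merged into one by stacking their variables. An *instance* consists of $f_1,\dots,f_N$ and $g$.

In a *prototype protocol*, the active party knows the losses and labels but not $g$. In each round it sends some $\mu\in\mathbb R^p$ and receives a reply. It may use randomness and unlimited local computation. After at most $T$ rounds it chooses an output $\hat\Theta$, which it keeps private. The *log* is the sequence of prototypes sent.

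A reply is *local* if it depends on $g$ only through the restrictions of $g$ to arbitrarily small neighborhoods of the prototypes sent so far, with $E$ unrestricted. This covers $E^*(\mu)$, its derivatives, and any number of lower-level gradient steps. Our lower bounds allow all local replies. Our upper bound uses only the exact value $E^*(\mu)$.

Logarithms are to base two. The letter $C$ denotes absolute constants unless stated otherwise.

## IV. Methodology

### A. Overview

We encode the labels as a polynomial $\tilde y$. A state of the chain carries a signature on a claimed value of $\tilde y$ at one point. The passive party cannot tell whether the claim is true. It checks the signature and converts the claim into a new one, in such a way that a false claim almost always stays false. The active party's loss penalizes false claims. Thus a stationary point needs a claim that is both signed and true.

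Fix $N\ge2$, $T\ge1$ and $\delta\in(0,1)$. Fix $1\le D\le N$ and a set $\mathcal C\subseteq\{\pm1\}^N$ with pairwise Hamming distances at least $D$. Put

$$
\kappa=\lceil\log N\rceil,\qquad k=\kappa+2,\qquad K=2^k,\qquad Q=2k(T+1).
$$

Then $4N\le K<8N$. Let $\mathbb F$ be a field of prime order $P\in[2Q^2/\delta,\,4Q^2/\delta]$.

### B. Signed Chain of Claims

Choose distinct points $b_1,\dots,b_N\in\{0,1\}^\kappa$, and set $b_t=b_1$ for $t>N$. Let $\tilde y:\mathbb F^\kappa\to\mathbb F$ be the multilinear polynomial with $\tilde y(b_i)=y_i$ for $i\le N$ and value zero at the other Boolean points.

A *state* is a tuple $s=(t,r,\rho,\sigma)\in\{1,\dots,K\}\times\mathbb F^\kappa\times\mathbb F\times\mathbb F$, and $t$ is its *time*. A *witness* is a polynomial $q\in\mathbb F[X]$ of degree at most $\kappa$. A *ticket* is a pair $(s,q)$. The true witness of $s$ is

$$
q_{y,s}(X)=\tilde y\big(b_t+X(r-b_t)\big).
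$$

It satisfies $q_{y,s}(1)=\tilde y(r)$, and $q_{y,s}(0)=y_t$ when $t\le N$.

The passive party holds two independent, uniformly random tables $S$ and $R$ with values in $\mathbb F$. Let $a_1=(1,0,0,0)$. A ticket $(s,q)$ is *valid* if $s=a_1$, or if $t\ge2$ and $\sigma=S(t,r,\rho,q(1))$. For a valid ticket with $t<K$, define

$$
\rho'=R(s,q),\qquad r'=b_t+\rho'(r-b_t),\qquad
\operatorname{next}(s,q)=\big(t+1,\,r',\,\rho',\,S(t+1,r',\rho',q(\rho'))\big). \tag{2}
$$

We add a dummy ticket $\bot$ of time $0$, with $\operatorname{next}(\bot)=a_1$.

The *canonical tickets* for $y$ are $(a_t,q_{y,a_t})$, where $a_{t+1}=\operatorname{next}(a_t,q_{y,a_t})$. They are all valid, because $q_{y,a_t}(\rho')=\tilde y(r')=q_{y,a_{t+1}}(1)$.

### C. Multi-Scale Landscape

Let $n=\lceil\log(KP^{\kappa+2})\rceil$. By comparing volumes, the ball of radius $24$ in $\mathbb R^n$ contains $2^n$ points at pairwise distance at least $12$. We identify the states with distinct points of this set, and do the same for the witnesses.

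There are $2k$ *registers* $u=(\ell,j)$, with *level* $\ell\in\{1,\dots,k\}$ and $j\in\{1,2\}$. Register $u$ is a pair $(x_u,\nu_u)\in\mathbb R^n\times\mathbb R^n$. It *rounds to* the ticket $(s,q)$ if $\|x_u-s\|<6$ and $\|\nu_u-q\|<6$. It rounds to at most one ticket.

Fix smooth functions $\chi,\omega,\psi,\alpha:[0,\infty)\to[0,1]$ as follows.

- $\chi$ is nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.
- $\omega$ is nonincreasing, equals $1$ near $0$, vanishes on $[3,\infty)$, and has $\omega'\le-1/4$ on $[1,2]$.
- $\psi$ equals $1$ on $[0,4]$ and vanishes on $[5,\infty)$.
- $\alpha$ is nondecreasing, vanishes near $0$, is constant on $[60,\infty)$, and has $\alpha'\ge1/100$ on $[1,50]$.

The corresponding radial functions on $\mathbb R^n$ have first and second derivatives bounded independently of $n$. Set

$$
m_\ell=(3/2)^\ell,\qquad B_\ell=10\cdot2^\ell-9m_\ell .
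$$

Then $B_0=1$, $B_\ell=2B_{\ell-1}+3m_\ell$, and $m_\ell\le B_\ell\le10\cdot2^\ell$. We write $m_u$ and $B_u$ for the values at the level of $u$.

Given a function $U$, and functions $U_e$ indexed by the valid tickets $e$ of time $t$, define the *test*

$$
\mathsf T^u_t[U,(U_e)]=U+m_u+\sum_{e=(s,q)}\psi(\|\nu_u-q\|)\Big[\chi(\|x_u-s\|)(U_e-U)-m_u\,\omega(\|x_u-s\|)\Big]. \tag{3}
$$

Near any point, at most one summand is nonzero. The value of the test is a convex combination of $U$ and one $U_e$, plus a number in $[0,m_u]$.

Let $e$ be a valid or dummy ticket of time $t\le K-2^\ell$. We define a function $H_{\ell,e}(\xi)$ of an argument $\xi\in\mathbb R^n$ and of the registers of level at most $\ell$. Its purpose is to attract $\xi$ to the state $2^\ell$ steps after $e$. Set

$$
\begin{aligned}
H_{0,e}(\xi)&=\alpha(\|\xi-\operatorname{next}(e)\|),\\
J_{\ell,e'}(\xi)&=\mathsf T^{(\ell,2)}_{t+2^\ell}\Big[H_{\ell-1,e'}(x_{\ell,2})+m_\ell,\ \big(m_\ell\,\alpha(\|\xi-s\|)\big)_{(s,q)}\Big],\\
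H_{\ell,e}(\xi)&=\mathsf T^{(\ell,1)}_{t+2^{\ell-1}}\Big[H_{\ell-1,e}(x_{\ell,1})+B_{\ell-1}+2m_\ell,\ \big(J_{\ell,e'}(\xi)\big)_{e'}\Big],
\end{aligned}\tag{4}
$$

where $\ell\ge1$ and $e'$ ranges over the valid tickets of time $t+2^{\ell-1}$. By induction,

$$
0\le J_{\ell,e'}\le B_{\ell-1}+2m_\ell,\qquad 0\le H_{\ell,e}\le B_\ell. \tag{5}
$$

Hence **$U\ge U_e$ everywhere in both tests**. The landscape is $H=H_{k,\bot}(0)$. It does not depend on the labels.

### D. Label Coupling

Let $\upsilon$ be smooth and convex, with $\upsilon=0$ on $[0,24]$ and $\upsilon'=1$ on $[25,\infty)$. Put $V=\sum_um_u\upsilon(\|x_u\|)$. For $c\in\mathcal C$, define

$$
\Gamma_c(x)=\sum_s\psi(\|x-s\|)\,q_{c,s},\qquad
G_c=2(C_1+1)\sum_uB_u\sqrt{1+\|\nu_u-\Gamma_c(x_u)\|^2}. \tag{6}
$$

The first sum runs over all states, and $C_1$ is the absolute constant of Lemma 2 below. The map $\Gamma_c$ and its first two derivatives are bounded by absolute constants. Let $G_\circ$ be defined like $G_c$, with $\Gamma_c$ replaced by zero.

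Put $\lambda=\sqrt D/N$. The prototype vector consists of the blocks $\mu_u=\lambda m_u(x_u,\nu_u)$, and any further coordinates are unused. This takes

$$
4kn=O\big(\log^2N\,\log(NT/\delta)\big)
$$

coordinates. For a function $X$ of the registers, let $\bar X(\mu)=\lambda^2X$.

Let $w\in\mathbb R^N$, and let $\Lambda,\varphi\ge1$ be absolute constants fixed in Lemma 3. Let $\Pi$ be the projection onto the ball of radius $2\sqrt N$. Let $W$ be the convex Huber function with $W(0)=0$ and $\nabla W(w)=\Pi(w/\Lambda)/N$. Define

$$
\Psi(w,\mu)=\bar V+\bar G_\circ+\sum_{c\in\mathcal C}\chi\Big(\frac{4\|w-\Lambda c\|}{\Lambda\sqrt D}\Big)(\bar G_c-\bar G_\circ). \tag{7}
$$

The cutoffs in (7) have disjoint supports, since the points $\Lambda c$ are at least $2\Lambda\sqrt D$ apart. With $E\in[-1,1]$, our instance is

$$
f_i=\varphi E+\Psi(w,\mu)+W(w)-y_iw_i,\qquad g=\frac\varphi2E^2-E\bar H(\mu). \tag{8}
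$$

**The attack.** The passive party rounds the registers of every logged prototype and keeps the distinct valid tickets. It draws an edge from $(s,q)$ to $(s',q')$ whenever $s'=\operatorname{next}(s,q)$. For every path from time $1$ to time $2N$, with witnesses $q_1,\dots,q_{2N}$, it adds $(q_1(0),\dots,q_N(0))$ to a set $\mathcal L$.

### E. Convergence Analysis

We use the five assumptions of [1], with one common constant $L\ge1$. We include the ridge condition of their Lemma 1 and a bound on the initial gap.

**Assumption 1. (Lipschitz Condition)** Every $f_i(\cdot,\cdot\,;\pm1)$ is $L$-Lipschitz.

**Assumption 2. (Smoothness)** Every $f_i(\cdot,\cdot\,;\pm1)$ and $g$ are $L$-smooth. Moreover, $g-\frac\varphi2\|E\|^2$ is $(\varphi-1/L)$-smooth for some $\varphi$. In particular, $g$ is $1/L$-strongly convex in $E$.

**Assumption 3. (Second Derivatives)** Both $\nabla_\mu\nabla_Eg$ and $\nabla_E^2g$ are $L$-Lipschitz.

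**Assumption 4. (Variance)** The lower-level gradients are exact. This is the zero-variance case of the assumption in [1].

**Assumption 5. (Bounded Domain and Gap)** The variable $E$ ranges over a ball of diameter at most $L$, and every $E^*(\mu)$ lies in its interior. For every $y$, we have $F_y(0)-\inf F_y\le L$.

**Theorem 1.** There are absolute constants $c_1\in(0,1)$, $C$ and $L_*$ with the following property. Let $N,T,\delta,D,\mathcal C$ be as in Section IV-A, and let $p\ge C\log^2N\log(NT/\delta)$. Every realization of (8) satisfies Assumptions 1–5 with $L=L_*$. For every $T$-round prototype protocol with local replies and every $y\in\mathcal C$, with probability at least $1-\delta$ both of the following hold:

1. $|\mathcal L|\le 2kT/N$.
2. If $\|\nabla F_y(\hat\Theta)\|^2\le c_1D/N^2$, then $y\in\mathcal L$.

The probability is over the tables and the randomness of the protocol.

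We first analyze the chain. A *lookup* of a ticket returns whether it is valid and, if it is valid with time below $K$, its successor. A *check* only tests validity.

**Lemma 1.** Fix $y$. Suppose an algorithm makes adaptive lookups followed by checks, at most $Q$ in total. With probability at least $1-\delta$:

(i) Distinct valid tickets that were looked up never share a successor.

(ii) If a valid ticket $(s,q)$ with $s=(t,r,\rho,\sigma)$ and $q(1)=\tilde y(r)$ is looked up or checked, then $s=a_t$, and all canonical tickets of time below $t$ were looked up.

**Proof.** Fix the algorithm's randomness. Call an entry of $S$ *issued* once it has been returned as part of a successor. We consider three bad events.

*(a) A ticket of time at least $2$ is valid although its entry of $S$ has not been issued.* Until this first happens, all that is known about an unissued entry is that it differs from at most $Q$ values. So each ticket causes this event with probability at most $1/(P-Q)\le2/P$.

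*(b) The first lookup of a valid ticket with $q\ne q_{y,s}$ gives $q(\rho')=q_{y,s}(\rho')$.* The challenge $\rho'=R(s,q)$ is fresh and uniform. The two polynomials agree at no more than $\kappa$ points, so the probability is at most $\kappa/P$.

*(c) A fresh challenge equals an earlier one.* This has probability at most $Q/P$ per lookup.

The total probability is at most $Q(2+\kappa+Q)/P\le2Q^2/P\le\delta$. Assume that no bad event occurs. Then (i) holds, because a successor contains its challenge.

We prove (ii) by induction on $t$. For $t=1$, validity means $s=a_1$. For $t\ge2$, the entry $S(t,r,\rho,q(1))$ was issued by the lookup of a valid ticket $(s^-,q^-)$ of time $t-1$. By (2), $s=\operatorname{next}(s^-,q^-)$ and

$$
q^-(\rho)=q(1)=\tilde y(r)=q_{y,s^-}(\rho).
$$

Since (b) did not occur, $q^-=q_{y,s^-}$. The induction hypothesis therefore applies to $(s^-,q^-)$. This ticket is canonical, its canonical predecessors were looked up, and $s=a_t$. ∎

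Next we bound the landscape. Write $\nabla_u$ for the gradient in $(x_u,\nu_u)$.

**Lemma 2.** Near any point, $H$ is determined by the lookups of the at most $2k$ tickets to which the registers round. Moreover, for an absolute constant $C_1$,

$$
\|\nabla_uH\|\le C_1B_u,\qquad \|\nabla_u\nabla_{u'}H\|\le C_1\min\{B_u,B_{u'}\}. \tag{9}
$$

**Proof.** A summand of (3) vanishes near the point unless its register rounds to its ticket. So only these tickets and $\bot$ occur when (4) is expanded. This proves the first claim.

Expanding the two tests of level $\ell$ gives, locally,

$$
H_{\ell,e}(\xi)=\beta_1H_{\ell-1,e}(x_{\ell,1})+\beta_2H_{\ell-1,e'}(x_{\ell,2})+\beta_3 .
$$

Here $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2\le1$. These two coefficients depend only on the level-$\ell$ registers, and their first and second derivatives are at most $C$. The term $\beta_3$ depends only on those registers and $\xi$, and its first and second derivatives are at most $CB_\ell$.

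Since $\xi$ occurs only in $\beta_3$, derivatives involving $\xi$ are at most $CB_\ell$. They vanish if they also involve a register below level $\ell$. The same is true of $H_{0,e}$. Apply this to the two functions of level $\ell-1$ and use (5). It follows that derivatives involving only level-$\ell$ registers are at most $CB_\ell$.

Derivatives involving only lower registers inherit their bounds from level $\ell-1$ without loss, because $\beta_1+\beta_2\le1$. This proves the gradient bound with an absolute constant.

It remains to bound a mixed derivative between levels $\ell$ and $\ell'<\ell$. The terms in which $\beta_1$ or $\beta_2$ is differentiated are at most $CB_{\ell'}$, by the gradient bound. The other terms vanish unless $\ell'=\ell-1$, and are then at most $CB_{\ell-1}$. No constant grows with $\ell$, so (9) follows. ∎

**Lemma 3.** For suitable absolute constants $\Lambda$ and $\varphi$, the instance (8) satisfies Assumptions 1–5 with an absolute constant $L_*$. Furthermore,

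$$
F_y=\bar H+\Psi+W-\langle y,w\rangle/N,\qquad \|\nabla_w\Psi\|\le\lambda/10. \tag{10}
$$

The gap bound holds for all $y\in[-1,1]^N$.

**Proof.** The functions $V$, $G_c$ and $G_\circ$ are sums of single-register terms, and they satisfy (9) with a larger absolute constant. Let $X$ be one of them or $H$. Rescaling and summing over blocks gives

$$
\|\nabla\bar X\|\le C\lambda\sum_{\ell\le k}(4/3)^\ell\le C\lambda\sqrt K\le C\sqrt{D/N},
$$

$$
\|\nabla^2\bar X\|\le C\sum_{\ell'\le\ell\le k}\frac{2^{\ell'}}{m_\ell m_{\ell'}}\le C\sum_{\ell\ge1}(8/9)^\ell\le C .
$$

Since $\lambda^2K\le8D/N$, we also have $0\le\bar H\le80$ and $|\bar G_c-\bar G_\circ|\le CD/N$.

The cutoffs in (7) have gradients at most $C/(\Lambda\sqrt D)$ and Hessians at most $C/(\Lambda^2D)$. Hence $\Psi$ has bounded gradient and Hessian, and $\|\nabla_w\Psi\|\le C\lambda/\Lambda$. Choose $\Lambda$ so that this is at most $\lambda/10$. The gradient of $W$ is bounded and Lipschitz. So the losses satisfy Assumptions 1 and 2.

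On $|E|\le1$, the function $-E\bar H$ is $L'$-smooth for an absolute constant $L'$. Take $\varphi=\max\{L'+1,160\}$. Then $g$ satisfies Assumption 2, and $E^*=\bar H/\varphi\in[0,1/2]$. This gives (10). Assumption 3 holds because $\nabla_\mu\nabla_Eg=-\nabla\bar H$ and $\nabla_E^2g=\varphi$. There is no noise.

Finally, $\bar H\ge0$, $\Psi\ge0$ and $F_y(0)\le C$. For $y\in[-1,1]^N$, the convex function $W-\langle y,w\rangle/N$ is minimized at $w=\Lambda y$, where it is at least $-\Lambda/2$. This bounds the gap. ∎

To locate the stationary points, we introduce an *ideal* landscape. In every test, keep only the canonical ticket for $y$, and replace the factor $\psi(\|\nu_u-q\|)$ by $1$. Write $H^y_{\ell,t}$ for the resulting version of $H_{\ell,e}$, where $e$ is the canonical or dummy ticket of time $t$. Put $H^y=H^y_{k,0}(0)$. These functions do not depend on the $\nu_u$. By (4),

$$
\nabla_\xi H^y_{\ell,t}(\xi)=\theta\,m_\ell\,\nabla_\xi\alpha(\|\xi-a_{t+2^\ell}\|),\qquad \theta\in[0,1]. \tag{11}
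$$

Here $\theta$ is the product of the two factors $\chi$ of level $\ell$, and $\theta=1$ when $\ell=0$.

**Proposition 1.** Suppose that $\|\nabla_{x_u}(H^y_{\ell,t}(\xi)+V)\|\le m_u/200$ for every register $u$ of level at most $\ell$. Then $\theta=1$ in (11). If $\ell\ge1$, then also $\|x_{\ell,2}-a_{t+2^\ell}\|<1$.

**Proof.** We use induction on $\ell$. The case $\ell=0$ is immediate. For $\ell\ge1$, put $x=x_{\ell,1}$, $a=a_{t+2^{\ell-1}}$ and $d=\|x-a\|$. Suppose that $d\ge1$, and let $\partial$ denote the derivative in $x$ along $(x-a)/d$. In the outer test, $U_e$ does not depend on $x$. Therefore

$$
\partial(H^y_{\ell,t}+V)=-\chi'(d)(U-U_e)-m_\ell\,\omega'(d)+(1-\chi(d))\,\partial U+\partial V. \tag{12}
$$

All four terms are nonnegative. For the first, use $U\ge U_e$. For the third, use (11) at level $\ell-1$. For the fourth, use $\|a\|\le24$ and the fact that $\upsilon'$ vanishes on $[0,24]$. There are three cases.

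- If $1\le d\le2$, the second term is at least $m_\ell/4$.
- If $2<d<50$, then $\chi$ vanishes nearby. The gradients in the lower registers are those of $H^y_{\ell-1,t}(x)+V$, so the induction hypothesis applies. The third term then equals $m_{\ell-1}\alpha'(d)\ge m_\ell/150$.
- If $d\ge50$, then $\|x\|\ge26$. The fourth term is at least $m_\ell(\|x\|-24)/(\|x\|+24)\ge m_\ell/25$.

Each case contradicts the hypothesis, so $d<1$. Near the point, $H^y_{\ell,t}$ therefore equals the inner test plus a function of $x_{\ell,1}$ alone.

The same argument now applies to the inner test, with $x=x_{\ell,2}$, $a=a_{t+2^\ell}$ and the lower function $H^y_{\ell-1,\,t+2^{\ell-1}}$. It gives $\|x_{\ell,2}-a_{t+2^\ell}\|<1$. Both factors $\chi$ equal $1$, so $\theta=1$. ∎

Call a point $\Theta$ *clean* if every valid ticket $(s,q_{y,s})$ with $\|x_u-s\|<6$ for some $u$ is canonical.

**Proposition 2.** There is an absolute constant $c_0>0$ such that, if $y\in\mathcal C$, $\Theta$ is clean and $\|\nabla F_y(\Theta)\|\le c_0\lambda$, then $\|x_{k,2}-a_K\|<1$.

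**Proof.** Take $c_0\le1/10$. We treat $w$, the $\nu_u$ and the $x_u$ in turn.

By (10), the gradient in $w$ gives

$$
\|\Pi(w/\Lambda)-y\|\le N\lambda/5=\sqrt D/5 .
$$

So $\Pi(w/\Lambda)$ lies in the interior of the ball and equals $w/\Lambda$. The cutoff for $c=y$ in (7) is then $1$ near $w$. Undoing the rescaling, we obtain

$$
\|\nabla_u(H+G_y+V)\|\le c_0m_u\quad\text{for all }u. \tag{13}
$$

If $\|\nu_u-\Gamma_y(x_u)\|\ge1$, then $\|\nabla_{\nu_u}G_y\|\ge(C_1+1)B_u$. By (9), the left side of (13) would be at least $B_u\ge m_u$. Hence $\|\nu_u-\Gamma_y(x_u)\|<1$ for every $u$.

We claim that $H=H^y$ near the point. Consider a test on register $u$. If $x_u$ is at distance more than $3$ from every state, all summands vanish nearby in both functions. Otherwise $\|x_u-s\|\le3$ for exactly one state $s$, and $\Gamma_y(x_u)=q_{y,s}$. The factor $\psi(\|\nu_u-q\|)$ is then locally $1$ for $q=q_{y,s}$ and locally $0$ for every other witness. So the only possible summand belongs to $(s,q_{y,s})$. Since the point is clean, this ticket is valid exactly when it is canonical. Induction on the level proves the claim.

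In particular $\nabla_{\nu_u}H=0$, so (13) gives $\|\nabla_{\nu_u}G_y\|\le c_0m_u$. By (6),

$$
\nabla_{x_u}G_y=-\Gamma_y'(x_u)^{\top}\nabla_{\nu_u}G_y,
$$

which has norm at most $Cc_0m_u$. Thus $\|\nabla_{x_u}(H^y+V)\|\le(1+C)c_0m_u$. For small enough $c_0$, Proposition 1 applies with $\ell=k$ and $t=0$. ∎

**Proof for Theorem 1.** Lemma 3 gives the assumptions. Set $c_1=c_0^2$, and fix $y\in\mathcal C$ and the randomness of the protocol. The losses do not depend on the tables. By Lemma 2, each round can therefore be simulated by looking up the at most $2k$ tickets to which its prototype rounds. These are exactly the tickets examined by the attack.

After the last round, check $(s,q_{y,s})$ for every state $s$ at distance less than $6$ from some $x_u$ of $\hat\Theta$. There are at most $Q$ lookups and checks in total. Assume the conclusions of Lemma 1, which hold with probability at least $1-\delta$.

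By (i), each vertex of the attack's graph has at most one parent. A candidate is therefore determined by the time-$N$ vertex of its path. Distinct such vertices have disjoint sets of descendants, each of size at least $N$. The graph has at most $2kT$ vertices, so $|\mathcal L|\le2kT/N$.

By (ii), $\hat\Theta$ is clean. If $\|\nabla F_y(\hat\Theta)\|^2\le c_1\lambda^2$, Proposition 2 shows that the canonical ticket of time $K$ was checked. By (ii) again, all earlier canonical tickets were looked up, so they occur in the log. Since $2N<K$, they contain a path from time $1$ to time $2N$. Its candidate is $y$. ∎

### F. Privacy Analysis

The greedy Gilbert–Varshamov construction gives a code $\mathcal C_0\subseteq\{\pm1\}^N$ with distance $D=\lceil N/10\rceil$ and at least $2^{N/2}$ words. For this code, Theorem 1 applies at accuracy $c_1/(10N)$. Note also that $2kT/N\le3T$.

We first translate the list into attack accuracy, allowing a few auxiliary labels as in [2].

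**Corollary 1.** For $p$ as in Theorem 1, there is a joint distribution of instances and labels with the following properties. The label vector is uniform on $\{\pm1\}^N$ and independent of the passive party's tables. Suppose a $T$-round protocol with local replies reaches squared gradient norm $c_1/(10N)$ with probability at least $1-\delta$. Given the labels at $\lceil100\ln(3T/\delta)\rceil$ independent uniform positions, the passive party recovers at least 99% of all labels with probability at least $1-3\delta$.

**Proof.** Obtain $\mathcal C$ by multiplying $\mathcal C_0$ coordinatewise by a uniform sign vector, and draw the labels uniformly from $\mathcal C$. Neither $g$ nor the attack depends on this sign vector. With probability at least $1-2\delta$, the list contains the true vector and has at most $3T$ members. Output any member that agrees with the auxiliary labels. A member with more than 1% errors does so with probability at most $\delta/(3T)$. ∎

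We now determine the number of bits that must leak.

**Definition 1.** A protocol is *$\epsilon$-accurate* if $\mathbb E\|\nabla F_y(\hat\Theta)\|^2\le\epsilon$ for every $y$ and every instance satisfying Assumptions 1–5. Its *leakage* is the supremum of the mutual information $I(Y;\mathrm{log})$, over all such fixed instances and all distributions of the labels $Y$.

**Theorem 2.** Under Assumptions 1–5, for every $\epsilon\in(0,1]$, Algorithm 1 uses $O(p/\epsilon)$ rounds with exact replies. Almost surely it returns a point with $\|\nabla F_y(\hat\Theta)\|^2\le\epsilon$, and its leakage is $O(1/\epsilon)$. The constants depend only on $L$.

**Theorem 3.** Fix $L\ge L_*$. There are $c,C>0$, depending only on $L$, such that the following holds. Suppose that $\epsilon\in(0,1/2]$ and

$$
p\ge C\log^2(1/\epsilon)\log T,\qquad Cp/\epsilon\le T\le2^{c\min\{N,1/\epsilon\}} .
$$

Then the optimal leakage of $\epsilon$-accurate $T$-round prototype protocols with local replies lies between $c\min\{N,1/\epsilon\}$ and $C\min\{N,1/\epsilon\}$.

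The algorithm uses standard consequences of the assumptions [21]. The Jacobian of $E^*$ is $-(\nabla_E^2g)^{-1}\nabla_\mu\nabla_Eg$, which is bounded and Lipschitz. Hence $F_y$ is $L_0$-smooth, with $L_0$ depending only on $L$.

Put $\eta=\sqrt\epsilon/8$. At any $\Theta$, finite differences with a small fixed step estimate the Jacobian in $p+1$ rounds. The active party thus obtains vectors $v_i^{\pm}$ within $\eta$ of the gradients of $f_i(\Theta,E^*(\mu);\pm1)$. Let $v_0=\sum_i(v_i^++v_i^-)/(2N)$, and let $A$ have columns $(v_i^+-v_i^-)/2$. Then

$$
\|v_0+Ay/N-\nabla F_y(\Theta)\|\le\eta,\qquad \|A\|_F^2\le NL_1^2, \tag{14}
$$

where $L_1$ depends only on $L$. Given $\Theta$, the queries, $v_0$ and $A$ do not depend on $y$.

**Algorithm 1: Descent with surrogate labels.** Start with $\Theta=0$ and $z=0\in\mathbb R^N$, and repeat the following steps.

1. Compute $v_0$ and $A$ at $\Theta$.
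2. While $\|A(y-z)\|>\eta N$, draw a fresh standard Gaussian vector $\gamma$ and set
$$z\leftarrow z+\frac{\eta}{2L_1^2}\operatorname{sign}\langle\gamma,A(y-z)\rangle\,A^\top\gamma .$$
3. Let $v=v_0+Az/N$. If $\|v\|\le6\eta$, return $\Theta$. Otherwise set $\Theta\leftarrow\Theta-v/L_0$.

**Proof for Theorem 2.** In step 3, (14) gives $\|v-\nabla F_y\|\le2\eta$. So the output has gradient norm at most $8\eta=\sqrt\epsilon$. Every update of $\Theta$ decreases $F_y$ by at least

$$
\big(\|v\|^2/2-2\eta\|v\|\big)/L_0\ge6\eta^2/L_0 .
$$

There are therefore at most $1+LL_0/(6\eta^2)$ iterations, each using $p+1$ rounds.

Since $\mathbb E|\langle\gamma,a\rangle|\ge\frac34\|a\|$ for every vector $a$, each correction in step 2 changes $\|y-z\|^2$ in conditional expectation by at most

$$
-\frac{3\eta^2N}{4L_1^2}+\frac{\eta^2N}{4L_1^2}=-\frac{\eta^2N}{2L_1^2}.
$$

This nonnegative quantity starts at $N$. So the expected number of corrections over the whole run is at most $2L_1^2/\eta^2$.

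Record each evaluation of the while condition as the sign used, or as a third symbol if the loop exits. Given the instance and the Gaussian vectors, this word determines the log and the moment of termination. The possible words thus form a prefix-free ternary code. The Gaussian vectors are independent of $Y$, so

$$
I(Y;\mathrm{log})\le(\log3)\,\mathbb E[\text{length of the word}]=O(1/\epsilon).\qquad∎
$$

**Proof for Theorem 3.** The upper bound follows from Theorem 2 and the trivial bound of $N$ bits.

For the lower bound, let $N'=\min\{N,\lfloor c_1/(160\epsilon)\rfloor\}$. We may assume $T\ge2$, so $\min\{N,1/\epsilon\}\ge1/c$. For small $c$, the number $N'$ is then at least an absolute constant times $\min\{N,1/\epsilon\}$, and $\log(3T)+2\le N'/4$.

Apply Theorem 1 with $N'$ samples, the code $\mathcal C_0$ of that length, and $\delta=1/4$. Its condition on $p$ holds because $N'\le1/\epsilon\le T$. Repeat each sample $\lfloor N/N'\rfloor$ times, and give the remaining samples zero loss. By Lemma 3, the new instance satisfies the assumptions for every labeling.

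Draw $Y'$ uniformly from the code and give each copy the label of its original. Give the remaining samples the label $+1$. The new objective is the old one multiplied by a number in $[1/2,1]$. By Markov's inequality, with probability at least $3/4$ the output has squared gradient norm at most $16\epsilon\le c_1/(10N')$ for the old objective.

With probability at least $1/2$, the vector $Y'$ therefore lies in a list of size at most $3T$ computed from the log and the tables. Fano's inequality for lists gives

$$
I(Y';\mathrm{log}\mid S,R)\ge\tfrac12\big(N'/2-\log(3T)\big)-1\ge N'/8 .
$$

Since $Y'$ is independent of the tables, some fixed choice of tables attains this bound. ∎

## V. Discussions

**Noise and decoys.** Theorem 1 places no restriction on how prototypes are chosen. It covers added noise, quantization and any number of local steps. Decoys come close to the best defense on these instances. The active party can run Algorithm 1 on the true labels and on $j-1$ independent uniform codewords, in random order. At accuracy of order $1/N$, this costs $O(jpN)$ rounds. For uniform labels from the code, it leaves $j$ exchangeable candidates, within a factor $O(p\log N)$ of our list size.

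**The limit on rounds.** Some relation between $p$ and $T$ is necessary. With enough rounds, the active party can tabulate $E^*$ on a grid that is independent of the labels and then optimize without communicating.

**Scope.** Our instances are constructed objectives that satisfy the assumptions of [1]. We do not claim that the transport loss and networks used in its experiments behave in this way. The lower bounds also do not cover cryptographic protocols, or passive parties that send non-local information about $g$.

**Independent labels.** At accuracy of order $1/N$, we use labels from a code, or uniform labels that are correlated with the active party's losses. For uniform labels independent of the whole instance, Theorem 1 with $D=1$ gives reconstruction at accuracy $c_1/N^2$. Theorem 2 gives $o(N)$ leakage when $\epsilon N\to\infty$. We leave the threshold for this particular distribution open.

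## VI. Conclusion

We studied whether prototype exchange can provide both convergence and label privacy under the assumptions used for Proto-EVFL. For protocols with local replies, in the range of Theorem 3, accuracy $\epsilon$ costs on the order of $\min\{N,1/\epsilon\}$ bits of label information in the worst case. With polynomially many rounds, this already holds for prototypes of polylogarithmic dimension. A stronger privacy guarantee must use further structure of the losses or labels, or a different form of interaction.

## References

[1] W. Guo, Y. Duan, Z. Hu, Y. Tong, F. Zhuang, X. Zhang, J. Dong, R. Wu, T. Liu, and Y. Sun, "Proto-EVFL: Enhanced vertical federated learning via dual prototype with extremely unaligned data," arXiv:2507.22488, 2025.

[2] C. Fu et al., "Label inference attacks against vertical federated learning," *USENIX Security*, 2022.

[3] O. Li et al., "Label leakage and protection in two-party split learning," *ICLR*, 2022.

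[4] Y. Liu, D. Xu, Z. Guo, Y. Cao, and H. Wang, "Revisiting label inference attacks in vertical federated learning: Why they are vulnerable and how to defend," arXiv:2603.18680, 2026.

[5] I. Dinur and K. Nissim, "Revealing information while preserving privacy," *PODS*, 2003.

[6] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang, "Deep learning with label differential privacy," *NeurIPS*, 2021.

[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "On convex optimization with semi-sensitive features," *COLT*, 2024.

[8] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[9] J. Xu, K. Xu, and D. Yang, "Learner-private convex optimization," arXiv:2102.11976, 2021.

[10] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

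[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[12] W. Wu et al., "Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension," arXiv:2610.22208, 2026.

[13] H. Zhou, C. Liu, and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689, 2026.

[14] N. Bitansky, O. Paneth, and A. Rosen, "On the cryptographic hardness of finding a Nash equilibrium," *FOCS*, 2015.

[15] P. Hubáček and E. Yogev, "Hardness of continuous local search: Query complexity and cryptographic lower bounds," *SODA*, 2017.

[16] A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, and G. N. Rothblum, "Finding a Nash equilibrium is no easier than breaking Fiat–Shamir," *STOC*, 2019.

[17] A. Fiat and A. Shamir, "How to prove yourself: Practical solutions to identification and signature problems," *CRYPTO*, 1986.

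[18] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *STOC*, 2008.

[19] P. Valiant, "Incrementally verifiable computation or proofs of knowledge imply time/space efficiency," *TCC*, 2008.

[20] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM Journal on Computing*, vol. 18, 1989.

[21] S. Ghadimi and M. Wang, "Approximation methods for bilevel programming," arXiv:1802.02246, 2018.
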